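# When Does Depth Renormalize? A Sharp Condition for Power-Law Spectra in Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of neural scaling usually obtain their power laws from the spectrum of the data or from a kink in the activation. Zhang (2025) proposed another source: residual depth should make learning invariant under shifts of the logarithmic spectrum. We prove a spectral form of this proposal for infinitely wide nonlinear networks in the chaotic phase, which includes GELU and gated GELU blocks.

Suppose that the relative residual steps vanish while their sum diverges. On any compact data manifold of dimension $d\ge5$, the tangent kernel then has a power-law spectrum on a growing intermediate window. The exponent is $1-2(1+\alpha)/d$, where $\alpha$ is an explicit number determined by the activation. For constant densities in sufficiently high dimension we prove the converse: among all depth schedules, this law holds only if the steps vanish. For GELU, every fixed step, however small, leaves a log-periodic modulation that no depth removes. Pre-norm networks are therefore log-shift invariant, while post-norm and plain networks are not.

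On the sphere we derive the resulting learning curves. With a trainable output gain and a rough target, the kernel evolves during training. We prove that its eigenvalues obey the velocity law $\dot\lambda=c_0\lambda/t$ proposed by Zhang, and we compute $c_0$.

## 1. Introduction

The loss of a large network often falls as a power of its training budget [1]. Most explanations begin with a kernel whose eigenvalues already follow a power law, either by assumption or by inheritance from the data [2, 3]. For ReLU networks the spectrum can be derived from the kink of the activation. The eigenvalues then decay as $i^{-1-1/d}$ at every fixed depth, with or without skip connections [4, 5, 6]. For smooth kernels they decay faster than any power [4]. In these results the architecture has no influence on the exponent.

Zhang [7] argued for a central role of architecture. In his account, residual depth makes the spectral couplings invariant under shifts of $\log\lambda$, and this invariance forces the velocity $v(\lambda,t)=c_0\lambda/t$. He supports the invariance by a mixing argument for random matrix products and by experiments. The account gives no spectral exponent, no value for $c_0$, and no converse.

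We ask: *can depth create a power law in a network that has none at fixed depth, and which architectures make that law exact?*

The answer depends on the fraction $\beta_\ell$ of the residual stream's variance that block $\ell$ replaces. Let $R$ be the correlation map of a block, and let $q$ be its attracting fixed point. Theorem 1 identifies vanishing steps $\beta_\ell$ as the exact condition for a power law with exponent

$$
1-\frac{2(1+\alpha)}{d},\qquad \alpha=\frac{1-R'(q)}{R'(1)-1}.
$$

Theorem 2 shows that a fixed step changes the exponent and leaves only a discrete scale invariance. Theorem 3 passes from the spectrum to training and proves the velocity law in a model with an evolving kernel.

The two multipliers of $R$ are familiar from mean-field signal propagation [8], as is the slowing of propagation in residual networks [9, 10]. Large-depth limits of the tangent kernel are known to be degenerate at fixed inputs or fixed frequencies [11, 12]. Our window lies between this regime and the fixed-depth tail, so neither iterated limit detects it.

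Liang and Tran-Bach [13] identified compositional kernels, including residual ones, with generating functions of branching processes. Di Lillo and coauthors [14, 15] studied the output field of plain networks through the same fixed points. For a single iterated generating function, the Schröder exponent and its periodic correction are classical, as is the absence of that correction in continuous time [16, 17]. Our contributions are the window asymptotics of the full tangent operator, the characterization over arbitrary schedules, the proof that the correction is present for GELU at every step size, and the velocity law. The accelerated loss exponent accompanying that law was predicted for a linear feature-learning model by Bordelon, Atanasov and Pehlevan [18].

Section 2 describes the networks, and Section 3 states the conditions and the main theorem. Sections 4 and 5 treat fixed steps and training. Section 6 compares architectures, and Section 7 discusses limitations. All proofs are in Appendix A.

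## 2. Depth as a Flow on Correlations

### 2.1 Normalized residual networks

For a unit input $\mathbf x$ and width $n_0$, consider

$$
h_0=W_0\mathbf x,\qquad
h_\ell=\sqrt{1-\beta_\ell}\,h_{\ell-1}+\sqrt{\beta_\ell/n_0}\;V_\ell\,\phi\big(W_\ell h_{\ell-1}/\sqrt{n_0}\big),\quad 1\le\ell\le L,
$$

with output $v^\top h_L/\sqrt{n_0}$. All weights are independent standard Gaussians, and $\phi$ has unit Gaussian second moment. The *steps* $\beta_\ell\in(0,1]$ may depend on $L$. Normalization layers are represented by their deterministic infinite-width scale factors.

A plain network has $\beta_\ell=1$. A post-norm network with branch multiplier $\varepsilon$ has $\beta_\ell=\varepsilon^2/(1+\varepsilon^2)$. In a pre-norm network the unnormalized stream has variance $1+\ell\varepsilon^2$, so $\beta_\ell=\varepsilon^2/(1+\ell\varepsilon^2)$.

Let $R(c)=\mathbb E[\phi(Z)\phi(Z')]$, where $Z,Z'$ are standard Gaussians with correlation $c$. For GELU, the formula of [19] reduces to

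$$
R(c)\ \propto\ \frac c4+\frac1{2\pi}\Big(\frac1{\sqrt{4-c^2}}+c\arcsin\frac c2\Big). \tag{1}
$$

Gating the branch by an independent linear map, as in GeGLU, multiplies $R$ by $c$.

### 2.2 The tangent operator

Put $F_\ell(c)=(1-\beta_\ell)c+\beta_\ell R(c)$ and $U(c)=R(c)+cR'(c)$. The infinite-width tangent kernel [20, 21] is a function $\Theta_L$ of $c=\langle\mathbf x,\mathbf x'\rangle$. Starting from $c_0=K_0=c$, it is given by

$$
c_\ell=F_\ell(c_{\ell-1}),\qquad
K_\ell=F_\ell'(c_{\ell-1})K_{\ell-1}+\beta_\ell U(c_{\ell-1}),\qquad
\Theta_L=K_L+c_L. \tag{2}
$$

We take (2) as the definition. For an input distribution $\mu$, let $M_L$ be the operator on $L^2(\mu)$ with this kernel, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. It is the infinite-width version of the operator $JJ^*$ in [7].

## 3. A Sharp Condition for Log-Shift Invariance

### 3.1 Statement of the conditions

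**Condition 1 (Chaotic block).** The map $R(c)=\sum_kp_kc^k$ has $p_k\ge0$, $R(1)=1$ and $R'(1)>1$. It is neither even nor odd, $p_0+p_1>0$, and $\sum_kk^{1+\eta}p_k<\infty$ for some $\eta\in(0,1]$.

GELU and GeGLU satisfy this condition, by (1). Under Condition 1, $R$ has a unique fixed point $q\in[0,1)$. Define

$$
a=R'(1)-1>0,\qquad b=1-R'(q)\in(0,1),\qquad
\alpha=\frac ba,\qquad \alpha_\beta=\frac{-\log(1-b\beta)}{\log(1+a\beta)}.
$$

The number $\alpha_\beta$ increases strictly with $\beta$ and tends to $\alpha$ as $\beta\to0$. Since $R'$ is convex with mean one on $[q,1]$, we have $\alpha\le1$.

**Condition 2 (Data on a manifold).** The measure $\mu$ has a continuous positive density $\rho$ on a smooth compact submanifold $X$ of the unit sphere, without boundary. Its dimension $d$ satisfies

$$
s:=d-2-2\alpha>0.
$$

Every $d\ge5$ is allowed. We also write $s_\beta=d-2-2\alpha_\beta$.

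**Condition 3 (Growing effective depth).** $\tau_L:=\sum_{\ell\le L}\beta_\ell\to\infty$ as $L\to\infty$.

Set

$$
m_\ell=\prod_{i\le\ell}(1+a\beta_i),\qquad \gamma_\ell=\prod_{i\le\ell}(1-b\beta_i).
$$

A sequence $N=N_L$ is *in the window* if $\tau_L\ll N\ll m_L$. A sequence of layers $\ell$ is in the window if $m_\ell$ is. A sequence of eigenvalue indices $i$ is in the window if $i^{2/d}$ is. Since $\log m_L\asymp\tau_L$, the logarithmic length of the window is proportional to the effective depth.

**Condition 4 (Vanishing steps).** $\beta_\ell\to0$ along every sequence of layers in the window.

We call the spectrum *log-shift invariant* if, for each $u>0$, the ratio $\lambda_{\lceil ui\rceil}/\lambda_i$ has the same positive limit along all sequences $i$ in the window. The limit is monotone in $u$ and multiplicative on the rationals. It therefore equals $u^{-\zeta}$, and we call $\zeta$ the exponent.

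### 3.2 Main theorem

**Theorem 1 (Vanishing steps characterize the power law).** *Assume Conditions 1–3.*

*(a) Under Condition 4, the spectrum is log-shift invariant with exponent $s/d$.*

*(b) Conversely, let $\rho$ be constant and $s_1>0$. If the spectrum is log-shift invariant with exponent $s/d$, then Condition 4 holds.*

*(c) If the steps do not depend on $L$ and $\sum_\ell\beta_\ell^2<\infty$, then throughout the window*

$$
\lambda_i\sim C_{R,d}\,\Big(\int_X\rho^{d/s}\,d\mathrm{vol}\Big)^{s/d}\,m_L^{-\alpha}\,i^{-s/d}.
$$

Parts (a) and (b) assume no monotonicity or other regularity of the schedule. For a pre-norm network with fixed $\varepsilon$, part (c) gives

$$
\lambda_i\sim C\,L^{-b}\,i^{-1+2(1+\alpha)/d},\qquad (\log L)^{d/2}\ll i\ll L^{ad/2}. \tag{3}
$$

*Remark (The power law comes from depth).* Suppose that $R$ is analytic at $1$, as it is for GELU, and that $\tau_L$ stays bounded. Then $F_\ell'\le1+C\beta_\ell$ near $1$, so (2) bounds $\Theta_L(1+\delta)$ for some fixed $\delta>0$. The Taylor coefficients of $\Theta_L$ decay geometrically. Truncating the series shows that $\lambda_i$ decays faster than every power, uniformly in $L$.

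### 3.3 Proof overview

Two nearby inputs have correlation close to the repelling fixed point $1$. They separate at rate $a$, after which their correlation approaches $q$ at rate $b$. Closer inputs leave $1$ later and have less depth left in which to contract. This produces a kernel of size $(1-c)^{-1-\alpha}$ near the diagonal.

The departure from an exact power is measured by a sum of nonnegative distortion terms, one for each layer. A telescoping bound shows that the sum vanishes under Condition 4. A single nonvanishing step keeps it positive, which gives the converse. A Weyl law valid inside the window transfers both statements to the eigenvalues.

## 4. Fixed Steps Break Log-Shift Invariance

Theorem 1 leaves open whether a fixed step gives an exact power law with another exponent. For GELU it never does.

**Theorem 2 (Discrete scale invariance).** *Assume Conditions 1 and 2 with $\rho$ constant. Let all steps equal a fixed $\beta\in(0,1]$ with $s_\beta>0$. Then throughout the window*

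$$
\lambda_i\sim(1-b\beta)^L\;i^{-s_\beta/d}\;V(\log i),
$$

*where $V$ is continuous, positive and periodic with period $\frac d2\log(1+a\beta)$.*

*There is a set $\mathcal E\subset(0,1]$, depending only on $R$, such that $V$ is constant exactly when $\beta\in\mathcal E$. For $\beta\notin\mathcal E$ the spectrum is not log-shift invariant with any exponent. Moreover:*

*(a) If $R$ is analytic at $1$, then $\mathcal E$ has no accumulation point in $(0,1]$.*

*(b) The set $\mathcal E$ is empty for GELU, for GeGLU, and for every entire $R$.*

*Proof sketch.* If $V$ were constant, the linearizations of the layer map at its two fixed points would differ by an exact power. This would give a bounded analytic continuation of one of them. For entire maps, Liouville's theorem excludes such a continuation, an argument that goes back to Karlin and McGregor [16]. For GELU, the singularities at $c=\pm2$ exclude it. For (a), we continue in $\beta$ beyond the physical range until $q$ becomes superattracting. Appendix A.4 has the full proof.

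## 5. Power-Law Spectral Dynamics

Let $X=S^d$ with the uniform measure. Then $M_L$ acts on spherical harmonics of degree $j$ by a scalar $\kappa_j$. Let the target $y\in L^2(\mu)$ have components $y_j$, and assume that

$$
E(j)=\sum_{i\ge j}\|y_i\|^2
$$

is regularly varying of index $-r<0$. Put $\theta=r/s$.

Binary labels with a nonempty smooth decision boundary have $E(j)\sim C/j$. This follows from the heat-content asymptotics in [22] and Karamata's theorem [23]. For such tasks no power law needs to be assumed.

We train $g\tilde f$, where $g$ is a scalar output gain and $\tilde f$ is the linearized network with its initial output subtracted. With $e=y-g\tilde f$ and $\mathcal L=\frac12\|e\|^2$, gradient flow reads

$$
\dot{\tilde f}=gM_Le,\qquad \dot g=\langle\tilde f,e\rangle,\qquad \tilde f(0)=0,\quad g(0)=1. \tag{4}
$$

Its tangent operator is $M(t)=g^2M_L+\tilde f\otimes\tilde f$. Every degree-$j$ harmonic orthogonal to $y_j$ is an eigenfunction of $M(t)$, with eigenvalue $g^2\kappa_j$. This accounts for all but at most one direction in each degree.

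**Theorem 3 (Learning curves and spectral velocity).** *Assume Conditions 1–3. Let $J=J_L$ be integers with $J^2\ll m_L$ and $\log J/\log\tau_L\to\infty$. The limits below are as $L\to\infty$, locally uniformly in $x>0$.*

*(a) Under Condition 4, with the gain frozen at one,*

$$
\mathcal L(x/\kappa_J)\sim\tfrac12\Gamma(1+\theta)\,E(J)\,(2x)^{-\theta}.
$$

*(b) Under Condition 4, let the gain be trained, and suppose $\theta<1$. At times $t=x\,(\kappa_JE(J))^{-1/2}$, all the eigenvalues $\lambda=g^2\kappa_j$ satisfy*

$$
\dot\lambda=\Big(\frac{1-\theta}{1+\theta}+o(1)\Big)\frac{\lambda}{t},
\qquad\text{and}\qquad
\mathcal L(t)\sim C_\theta\,E(J)\,x^{-2\theta/(1+\theta)}.
$$

*(c) For a fixed step $\beta\notin\mathcal E$ with $s_\beta>0$ and frozen gain, $\mathcal L(x/\kappa_J)/\mathcal L(1/\kappa_J)$ does not converge to a power of $x$.*

For binary labels and $s>1$, the constant in Zhang's velocity law is thus $(s-1)/(s+1)$, and the loss exponent is $2/(s+1)$. Both depend only on the activation and the dimension.

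## 6. Implications for Common Architectures

For GELU, (1) gives $a\approx0.072$, $b\approx0.067$ and $\alpha\approx0.93$. For GeGLU it gives $a\approx1.07$, $b\approx0.81$ and $\alpha\approx0.76$. The table summarizes the results for GELU with constant density. Here $d\ge5$ suffices in every row.

| Architecture | Steps | Spectrum at large depth |
|---|---|---|
| Plain | $1$ | Power law with periodic modulation |
| Post-norm, fixed $\varepsilon$ | Constant | Power law with periodic modulation |
| Pre-norm, fixed $\varepsilon$ | $\sim1/\ell$ | Pure power law (3) |
| Either norm, $\varepsilon\to0$ and $\varepsilon^2L\to\infty$ | Vanishing | Log-shift invariant, exponent $s/d$ |
| Either norm, $\varepsilon^2L$ bounded | Bounded sum | Faster than every power |

The fourth row corresponds to the regime of small branches and large depth considered in [7]. The second row shows that depth cannot compensate for a fixed step. Pre-normalization supplies both requirements without tuning, because the terms of the harmonic series vanish and their sum diverges.

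## 7. Discussion and Limitations

**Scope.** We take the width to infinity before the depth and use the population loss. Condition 1 excludes ReLU, for which $R'(1)=1$. The statements are asymptotic, and for GELU the window in (3) opens slowly because $a$ is small.

**Sufficiency and necessity.** The converse in Theorem 1 concerns the exponent $s/d$. Theorem 2 excludes all exponents for nonexceptional constant steps. We do not decide whether an irregular schedule can produce an exact power law with another exponent. We also give no lower bound on the oscillation of $V$. Such oscillations are often numerically tiny [17], so the change from $\alpha$ to $\alpha_\beta$ should be easier to observe.

**Kernel evolution.** Our invariance concerns the spectrum of $M$, whereas the condition in [7] concerns matrix elements of $\dot M$. Theorem 3 proves the proposed velocity law directly, for the evolution caused by an output gain. It does not establish the off-diagonal part of that condition, and it does not cover motion of the hidden features.

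## Appendix A. Technical Proofs

Constants do not depend on $L$, which is taken large. A limit that holds along every window sequence holds uniformly between any two such sequences, as one sees by choosing the worst case for each $L$.

Write $w(c)=c-R(c)$, $G_{n,\ell}=F_\ell\circ\cdots\circ F_{n+1}$, $G_\ell=G_{0,\ell}$ and $c_\ell=G_\ell(c)$. The maps $G_{n,\ell}$ have nonnegative Taylor coefficients and fix $1$ and $q$. Their derivatives at these points are $m_\ell/m_n$ and $\gamma_\ell/\gamma_n$. Unrolling (2) gives

$$
\Theta_L(c)=cG_L'(c)+\sum_{\ell=1}^L\beta_\ell U(c_{\ell-1})G_{\ell,L}'(c_\ell)+c_L=\sum_{k\ge0}A_kc^k,\qquad A_k\ge0. \tag{A1}
$$

### A.1 The kernel on the window

**Lemma 1.** *(i) For $0\le\delta\le1$,*

$$
1-C(m_\ell\delta)^\eta\le G_\ell'(1-\delta)/m_\ell\le1.
$$

*(ii) Fix $c_*<1$. Uniformly in $c\in[-1,c_*]$ and $n\le\ell$,*

$$
G_{n,\ell}'(c)=\frac{\gamma_\ell}{\gamma_n}\big(1+O(|c-q|)\big),\qquad |G_{n,\ell}(c)-q|\le C\frac{\gamma_\ell}{\gamma_n}.
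$$

*Proof.* (i) Convexity gives $1-c_i\le m_i\delta$, and Condition 1 gives $R'(1)-R'(c)\le C(1-c)^\eta$. Each factor $F_i'(c_{i-1})/(1+a\beta_i)$ therefore lies in $[0,1]$ and is at least $1-C\beta_i(m_{i-1}\delta)^\eta$. Multiply these bounds and use $\beta_im_{i-1}^\eta\le C(m_i^\eta-m_{i-1}^\eta)$.

(ii) Since $|R(-1)|<1$, we may enlarge $c_*$ so that $R$ maps $[-1,c_*]$ into itself. The quotient

$$
\frac{R(c)-q}{c-q}=\sum_{k\ge1}p_k\sum_{i<k}c^iq^{k-1-i}
$$

equals $1$ at $c=1$, so it has modulus less than $1$ for $|c|<1$. The same holds at $c=-1$, because $|R(-1)-q|<1+q$. Its modulus is thus at most some $1-\epsilon$ on $[-1,c_*]$.

Along the orbit $z_i=G_{n,i}(c)$ we get $|z_i-q|\le(1-\epsilon\beta_i)|z_{i-1}-q|$. Telescoping yields $\sum_i\beta_i|z_{i-1}-q|\le|c-q|/\epsilon$. Since $1-b\beta_i\ge1-b>0$,

$$
F_i'(z_{i-1})=(1-b\beta_i)\big(1+O(\beta_i|z_{i-1}-q|)\big).
$$

Multiplication proves the first estimate, and integration from $q$ proves the second. ∎

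Fix $\delta_0\in(0,1-q)$ so small that $C\delta_0^\eta\le\frac12$ in Lemma 1(i). For $c=1-\delta$ with $0<\delta\le\delta_0$, define the *exit layer* $n$ as the largest $n\le L$ with $m_n\delta\le\delta_0$. If $n<L$, then $m_n\asymp1/\delta$ and

$$
1-\delta_0\le c_n\le c_*:=1-\delta_0/(2+2a).
$$

Lemma 1, together with convexity for the lower bound, now gives

$$
G_L'(c)\asymp m_n\gamma_L/\gamma_n,\qquad 0<c_L-q\le C\gamma_L/\gamma_n. \tag{A2}
$$

These bounds also hold when $n=L$.

Put $B(N)=G_L'(e^{-1/N})$. If $N$ is in the window and $c=e^{-1/N}$, then $n<L$, $m_n\asymp N$ and $c_L\to q$. Since $1-b\beta=(1+a\beta)^{-\alpha_\beta}$, (A2) implies

$$
C^{-1}(N'/N)^{1+\alpha}\le B(N')/B(N)\le C(N'/N)^{1+\alpha'}. \tag{A3}
$$

The upper bound holds for all $N'\ge N$, and the lower bound holds when $N'\ge N$ is also in the window. We may always take $\alpha'=\alpha_1$. For a constant step we may take $\alpha'=\alpha_\beta$.

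Under Condition 4 we may take any $\alpha'>\alpha$. Indeed, for each $\epsilon>0$ there is $K$ such that $\beta_\ell\le\epsilon$ whenever $L\ge K$ and $K\tau_L\le m_\ell\le m_L/K$. The layers with $m_\ell>m_L/K$ contribute a bounded factor.

**Lemma 2.** *Let $N$ be in the window, and put $S=1+U(1)/a$. Then*

$$
\Theta_L(e^{-1/N})-A_0\sim S\,B(N),\qquad \sup_{[-1,0]}|\Theta_L-A_0|=o(B(N)).
$$

*Moreover, $\Theta_L(e^{-1/N'})-A_0\le CB(N')$ for all $N'\ge N$.*

*Proof.* Suppose an orbit lies in $[-1,c_*]$ at layer $n$. We have $|U(z)-U(q)|\le C|z-q|$. By Lemma 1(ii), for $\ell>n$ the $\ell$th summand of (A1) differs from its value at $c=q$ by at most

$$
C\beta_\ell\,\frac{\gamma_L}{\gamma_\ell}\cdot\frac{\gamma_\ell}{\gamma_n}=C\beta_\ell\frac{\gamma_L}{\gamma_n}.
$$

Taking $n=0$ gives $|\Theta_L-\Theta_L(q)|\le C\tau_L\gamma_L$ on $[-1,c_*]$. Since $A_0=\Theta_L(0)$ and $B(N)\ge C^{-1}N\gamma_L$, this proves the second claim.

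Now let $c\ge1-\delta_0$ have exit layer $n$. The summands with $\ell\le n$, evaluated at $q$, total at most $C\tau_L\gamma_L/\gamma_n$. Using (A2) and $G_{\ell,L}'(c_\ell)=G_L'(c)/G_\ell'(c)$, we obtain

$$
\frac{\Theta_L(c)-A_0}{G_L'(c)}=c+\sum_{\ell\le n}\frac{\beta_\ell U(c_{\ell-1})}{G_\ell'(c)}+O\Big(\frac{\tau_L}{m_n}\Big).
$$

The $\ell$th term is at most $2U(1)\beta_\ell/m_\ell$, and $a\beta_\ell/m_\ell=m_{\ell-1}^{-1}-m_\ell^{-1}$. This proves the last claim. As $c\to1$, the terms with $m_\ell\le K$ equal $(1+o(1))U(1)\beta_\ell/m_\ell$ uniformly, and the others total $O(1/K)$. The right side therefore tends to $S$ in the window. ∎

### A.2 A Weyl law inside the window

**Proposition 1.** *Let $N$ be in the window, and let (A3) hold with $2+2\alpha'<d$. Suppose that $B(N/x)/B(N)\to\psi(x)$ for all $x>0$. Then $S\psi$ is the Laplace transform of a nonzero measure $\sigma$ on $(0,\infty)$. The function*

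$$
\Lambda(\xi)=\int(2\pi/u)^{d/2}e^{-\xi^2/(2u)}\,\sigma(du),\qquad\xi>0,
$$

*is finite, continuous and strictly decreasing to zero, and it determines $\psi$. For every $z>0$,*

$$
\frac{\#\{i:\lambda_i>zB(N)N^{-d/2}\}}{N^{d/2}}\longrightarrow
\frac{\mathrm{vol}\{(\mathbf x,\xi)\in X\times\mathbb R^d:\rho(\mathbf x)\Lambda(|\xi|)>z\}}{(2\pi)^d}. \tag{A4}
$$

*Proof.* **Step 1: the coefficients.** Let $\sigma_L=B(N)^{-1}\sum_{k\ge1}A_k\delta_{k/N}$. By Lemma 2, its even-$k$ and odd-$k$ parts both have Laplace transforms tending to $S\psi/2$. The continuity theorem [24, XIII.1] shows that both parts converge vaguely on $[0,\infty)$ to the same measure $\sigma/2$. There is no atom at zero, because (A3) gives $\psi(\infty)=0$.

Lemma 2 and (A3) also give $\sigma_L([0,u])\le Cu^{1+\alpha'}$ for $u\ge1$. Hence

$$
\int_{u>1/\epsilon}u^{-d/2}\,\sigma_L(du)\le C\epsilon^{d/2-1-\alpha'}. \tag{A5}
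$$

The same bound holds for $\sigma$, so $\Lambda$ is finite. As a function of $\xi^2/2$, it is a Laplace transform in the variable $1/u$. This gives its other stated properties.

**Step 2: truncation.** Let $T_k$ be the operator with kernel $\langle\mathbf x,\mathbf x'\rangle^k$. It is positive semidefinite with trace one. We have

$$
|\langle\mathbf x,\mathbf x'\rangle|^k\le e^{-k|\mathbf x-\mathbf x'|^2/2}+e^{-k|\mathbf x+\mathbf x'|^2/2},
$$

so Schur's test gives $\|T_k\|\le Ck^{-d/2}$.

Choose $\epsilon$ so that $\sigma$ has no atom at $\epsilon$ or $1/\epsilon$. Split

$$
\hat M=N^{d/2}B(N)^{-1}\sum_kA_kT_k
$$

into the rank-one term $k=0$ and parts $\hat M_{\rm lo},\hat M_{\rm mid},\hat M_{\rm hi}$, separated at $k=\epsilon N$ and $k=N/\epsilon$. Let $\mathsf n(z;\cdot)$ count eigenvalues above $z$. Given $z'\in(0,z/2)$, (A5) makes $\|\hat M_{\rm hi}\|\le z'$ for small $\epsilon$. Weyl's inequalities and the trace bound on $\hat M_{\rm lo}$ then give

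$$
\mathsf n(z;\hat M_{\rm mid})\le\mathsf n(z;\hat M)\le1+\mathsf n(z-2z';\hat M_{\rm mid})+N^{d/2}\sigma_L([0,\epsilon])/z'. \tag{A6}
$$

**Step 3: the middle part.** Let $P_L$ be the positive semidefinite operator with kernel

$$
N^{d/2}\int_\epsilon^{1/\epsilon}e^{-uN|\mathbf x-\mathbf x'|^2/2}\,\sigma(du).
$$

The kernels of $P_L$ and $\hat M_{\rm mid}$ differ by at most

$$
o(1)\,N^{d/2}\big(e^{-\epsilon N|\mathbf x-\mathbf x'|^2/4}+e^{-\epsilon N|\mathbf x+\mathbf x'|^2/4}\big).
$$

For bounded $N|\mathbf x-\mathbf x'|^2$ this follows from $\sigma_L\to\sigma$. For bounded $N|\mathbf x+\mathbf x'|^2$ the even and odd parts cancel. Elsewhere the Gaussian bound of Step 2 applies. Schur's test gives $\|P_L-\hat M_{\rm mid}\|\to0$ and $\|P_L\|\le C_\epsilon$.

Let $\Lambda_\epsilon$ be $\Lambda$ with $\sigma$ restricted to $[\epsilon,1/\epsilon]$. For an integer $p\ge1$, write $\operatorname{tr}P_L^p$ as a $p$-fold integral. Use normal coordinates at the first point, scaled by $N^{-1/2}$. Gaussian domination and Fourier inversion give

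$$
N^{-d/2}\operatorname{tr}P_L^p\to(2\pi)^{-d}\int_X\int_{\mathbb R^d}\big(\rho(\mathbf x)\Lambda_\epsilon(|\xi|)\big)^p\,d\xi\,d\mathrm{vol}.
$$

The normalized eigenvalue measures, weighted by the eigenvalue, have bounded support and convergent moments, so they converge weakly. The limit has no atoms, since $\Lambda_\epsilon$ is strictly decreasing. This proves (A4) for the middle part, with $\Lambda_\epsilon$ in place of $\Lambda$. Finally let $\epsilon\to0$ and then $z'\to0$ in (A6). ∎

We use two inversions of (A4), both valid for $i\asymp N^{d/2}$. If $\rho$ is constant, there is a constant $c_X$ such that

$$
\lambda_i\sim B(N)N^{-d/2}\rho\,\Lambda\big(c_Xi^{1/d}N^{-1/2}\big). \tag{A7}
$$

If $\psi(x)=x^{-1-\alpha}$, then $\sigma\propto u^\alpha du$ and $\Lambda\propto\xi^{-s}$. For any $\rho$ we then get

$$
\lambda_i\sim C\,\Big(\int_X\rho^{d/s}\,d\mathrm{vol}\Big)^{s/d}B(N)N^{-1-\alpha}\,i^{-s/d}, \tag{A8}
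$$

where $C$ depends only on $R$ and $d$.

### A.3 Proof of Theorem 1

**The distortion identity.** For $c\in(q,1)$ the orbit $c_\ell$ decreases, and $c_{\ell-1}-c_\ell=\beta_\ell w(c_{\ell-1})$. Let $\bar F_\ell'$ be the mean of $F_\ell'=1-\beta_\ell w'$ over $[c_\ell,c_{\ell-1}]$. Then $w(c_\ell)=\bar F_\ell'\,w(c_{\ell-1})$, so

$$
G_L'(c)=e^{\Delta(c)}\frac{w(c_L)}{w(c)},\qquad
\Delta(c)=\sum_{\ell=1}^L\log\frac{F_\ell'(c_{\ell-1})}{\bar F_\ell'}.
$$

By convexity, the $\ell$th summand lies between $0$ and

$$
\frac{\beta_\ell}{1-b}\big(R'(c_{\ell-1})-R'(c_\ell)\big). \tag{A9}
$$

This is a form of Denjoy's distortion estimate. In the window, $w(c)\sim a(1-c)$ and $w(c_L)\sim b(c_L-q)$. Put $Z_L(x)=G_L(e^{-x/N})-q$. Locally uniformly in $x>0$,

$$
-\frac{xZ_L'(x)}{Z_L(x)}\sim\frac{xB(N/x)}{NZ_L(x)}\sim\alpha\exp\Delta(e^{-x/N}). \tag{A10}
$$

**Part (a).** Let $c=e^{-1/N}$ with $N$ in the window, and fix a large $K$. We sum (A9) over three ranges.

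- The layers with $m_\ell\le N/K$ contribute at most $C(R'(1)-R'(1-1/K))$.
- The layers with $m_{\ell-1}\ge KN$ have $c_{\ell-1}-q\le CK^{-\alpha}$ by Lemma 1(ii). They contribute at most $CK^{-\alpha}$.
- The remaining layers contribute at most $C$ times their largest step, which tends to zero by Condition 4.

Hence $\Delta\to0$ throughout the window. Integrating (A10) gives $Z_L(x)/Z_L(1)\to x^{-\alpha}$, and therefore $B(N/x)/B(N)\to x^{-1-\alpha}$. Formula (A8), with $N=i^{2/d}$, proves (a).

**Part (b).** Let $N$ be in the window. By (A3) and Helly's theorem, every subsequence has a further subsequence along which $B(N/x)/B(N)$ converges to some $\psi$. Proposition 1 applies with $\alpha'=\alpha_1$. The hypothesis and (A7) force $\Lambda\propto\xi^{-s}$, and hence $\psi(x)=x^{-1-\alpha}$.

For $K>1$ we have

$$
Z_L(1)=Z_L(K)+\frac1N\int_1^Ke^{-x/N}B(N/x)\,dx.
$$

By (A2), $Z_L(K)\le CKB(N/K)/N$. Letting $L\to\infty$ and then $K\to\infty$ gives $NZ_L(1)/B(N)\to1/\alpha$. By (A10), $\Delta\to0$ throughout the window.

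Let $\ell$ be a sequence of layers in the window, and choose $c=1-\delta_0/m_{\ell-1}$. Its exit layer is $\ell-1$, so $c_{\ell-1}\in[1-\delta_0,c_*]$ and $c_\ell\ge R(1-\delta_0)>0$. Consequently

$$
F_\ell'(c_{\ell-1})-\bar F_\ell'\ge\tfrac12\beta_\ell^2\,w(c_{\ell-1})R''(c_\ell)\ge C^{-1}\beta_\ell^2.
$$

All summands of $\Delta$ are nonnegative, so $\beta_\ell^2\le C\Delta(c)\to0$.

**Part (c).** Since $-a\le w'\le b$ on $[q,1]$,

$$
\int_{c_\ell}^{c_{\ell-1}}\frac{dz}{w(z)}=\frac1a\log(1+a\beta_\ell)+O(\beta_\ell^2)
$$

uniformly in $c$. For fixed $\ell$ the error tends to zero as $c\to1$, because $w(z)\sim a(1-z)$. Dominated convergence gives $\int_{c_L}^cdz/w=a^{-1}\log m_L+o(1)$.

By Condition 1, the function

$$
\frac1{w(z)}-\frac1{a(1-z)}-\frac1{b(z-q)}
$$

is integrable on $(q,1)$. It follows that $c_L-q\sim C_R\big(m_L(1-c)\big)^{-\alpha}$ in the window. Condition 4 holds here, so (A10) gives $B(N)\sim\alpha C_Rm_L^{-\alpha}N^{1+\alpha}$. Substitute this in (A8). ∎

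### A.4 Proof of Theorem 2

Write $F(c)=c-\beta w(c)$, $m=1+a\beta$ and $\gamma=1-b\beta$. We use two classical results.

- **Koenigs [26, §8].** An analytic map is analytically conjugate to its linear part near a fixed point whose multiplier has modulus different from $0$ and $1$. The normalized conjugacy depends analytically on parameters. Thus there is $Q$ with $Q(q)=0$, $Q'(q)=1$ and $Q\circ F=\gamma Q$. This equation extends $Q$ to $[q,1)$, with $Q'>0$.
- **Kesten–Stigum [25, Ch. I].** Under the moment assumption in Condition 1, $\Phi(x)=\lim_nF^{\circ n}(1-xm^{-n})$ is the Laplace transform of a nonnegative random variable of mean one. It satisfies $\Phi(mx)=F(\Phi(x))$ and $\Phi(\infty)=q$.

The function $\Psi=Q\circ\Phi$ satisfies $\Psi(mx)=m^{-\alpha_\beta}\Psi(x)$ and $\Psi'<0$. Define $\mathcal E$ as the set of $\beta\in(0,1]$ for which $x^{\alpha_\beta}\Psi(x)$ is constant.

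**Step 1: the spectrum.** We have $Q'(c_L)G_L'(c)=\gamma^LQ'(c)$. Since $c_L\to q$ and $\Phi'(0)=-1$, in the window

$$
B(N)\sim\gamma^L|\Psi'(1/N)|.
$$

Given $i$, choose $N\asymp i^{2/d}$ to be a power of $m$. Proposition 1 applies with $\psi=\Psi'/\Psi'(1)$, and the scaling of $\Psi$ gives $\Lambda(\sqrt m\,\xi)=m^{-s_\beta/2}\Lambda(\xi)$. Formula (A7) becomes

$$
\lambda_i\sim\gamma^L|\Psi'(1)|\,\rho\,\Lambda(c_Xi^{1/d}),
$$

which is the claimed asymptotic.

Since $\Lambda$ and $\psi$ determine each other and $\Psi(\infty)=0$, the function $V$ is constant exactly when $\beta\in\mathcal E$. Window sequences realize every phase of $\log i$. Log-shift invariance would therefore make $V(t+h)/V(t)$ independent of $t$ for every $h$. For a positive continuous periodic $V$, this forces constancy.

If $\Psi(x)=Cx^{-\alpha_\beta}$ and $P$ is the local inverse of $Q$ at zero, then

$$
\Phi(x)=P(Cx^{-\alpha_\beta})\qquad\text{for large }x>0. \tag{A11}
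$$

In that case $\Phi$ continues analytically and stays bounded along all sufficiently large arcs $\{\varrho e^{i\vartheta}:|\vartheta|\le\pi\}$.

**Step 2: entire maps.** If $R$ is entire, the functional equation makes $\Phi$ entire. Equation (A11) would make it bounded, contradicting $\Phi'(0)=-1$.

**Step 3: GELU and GeGLU.** By (1), $F$ continues analytically along every path avoiding $\pm2$. On every branch, $|F|\to\infty$ along any path tending to $2$, $-2$ or $\infty$. At $\pm2$ the inverse square root diverges while the arcsine stays bounded. At infinity the arcsine term dominates, because $|\sin z|\le\cosh(\operatorname{Im}z)$ forces $|\arcsin(c/2)|\to\infty$.

Call a radius $\varrho$ *explosive* if, for some $\vartheta_0\in(0,\pi]$, the function $\Phi$ continues along $\varrho e^{i\vartheta}$ for $0\le\vartheta<\vartheta_0$, and $|\Phi|\to\infty$ as $\vartheta\to\vartheta_0$.

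We first find one explosive radius. The function $\Phi(-x)=1+x+\cdots$ is analytic near zero, with nonnegative coefficients. It takes the value $2$ at some $\varrho_0>0$ inside its disc of convergence. Otherwise that disc would be bounded, $|\Phi|<2$ would hold on it, and $\Phi(mx)=F(\Phi(x))$ would enlarge it. Along the arc of radius $\varrho_0$, therefore, $\Phi$ first meets $\{\pm2\}$ at an angle in $(0,\pi]$. By the functional equation, $m\varrho_0$ is explosive.

Now suppose $\varrho$ is explosive. Along its arc, $\Phi$ either meets $\{\pm2\}$ before blowing up, or tends to infinity while avoiding those points. In both cases $F\circ\Phi$ blows up, so $m\varrho$ is explosive. There are thus arbitrarily large explosive radii, which contradicts (A11). This completes (b).

**Step 4: general analytic maps.** For $0<\beta<\beta_*:=1/b$, the map $F$ is increasing on $[q,1]$ and moves each interior point toward $q$. Koenigs' theorem at the two fixed points defines $\Phi$, $Q$ and $\Psi$ on this larger parameter range. Locally in $(\beta,x)$ and for large $n$,

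$$
\Psi(x)=\gamma^{-n}Q\big(F^{\circ2n}(\Phi(xm^{-n}))\big)
$$

involves only the local conjugacies. Hence $\Psi(x)$ is real-analytic in $\beta$. Suppose $\mathcal E$ accumulates in $(0,1]$. Since $\beta_*>1$, the identity theorem gives (A11) for all $\beta<\beta_*$.

At $\beta=\beta_*$, the point $q$ is superattracting and attracts $[q,1)$. Choose a small disc about $q$ that $F$ maps into itself for all $\beta$ near $\beta_*$. Fix a small $x_0>0$. At $\beta_*$, some iterate of $F$ sends the compact set $\Phi([x_0/(1+a\beta_*),x_0])$ into that disc.

By continuity, there is $\vartheta_1>0$ with the following property for all $\beta$ near $\beta_*$. The forward orbit of $\Phi(x)$ stays in the unit disc whenever

$$
x_0/(1+a\beta_*)\le|x|\le x_0,\qquad|\arg x|\le\vartheta_1.
$$

For such $\beta<\beta_*$, the functional equation extends $\Phi$ to a bounded analytic function on $|\arg x|<\vartheta_1$.

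As $\beta\uparrow\beta_*$ we have $\alpha_\beta\to\infty$, so we can arrange $\alpha_\beta\vartheta_1>\pi$. Then $z\mapsto\Phi((z/C)^{-1/\alpha_\beta})$ is bounded and analytic on a sector of opening greater than $2\pi$. By (A11) it agrees near zero with the single-valued function $P$. Its values therefore agree where the sector overlaps itself, and it defines a bounded entire function. This contradicts $P'(0)=1$ and proves (a). ∎

### A.5 Proof of Theorem 3

**Step 1: eigenvalues on the sphere.** By the Funk–Hecke formula, the eigenvalue of $T_k$ in degree $j$ is zero unless $k-j$ is even and nonnegative. In that case it equals

$$
t_{k,j}=\frac{\Gamma(\frac{d+1}2)\,k!}{2^k\,\Gamma(\frac{k-j}2+1)\,\Gamma(\frac{k+j+d+1}2)}.
$$

Thus $t_{k,j+2}\le t_{k,j}$, and so $\kappa_{j+2}\le\kappa_j$. Together with $\operatorname{tr}T_k=1$, this monotonicity gives $t_{k,j}\le Cj^{-d}$. For $k\asymp j^2$ of the correct parity, Stirling's formula gives $t_{k,j}\sim2\rho(2\pi/k)^{d/2}e^{-j^2/(2k)}$.

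Now sum $\kappa_j=\sum_kA_kt_{k,j}$ in the setting of Proposition 1. The range $k\le\epsilon N$ is controlled by $t_{k,j}\le Cj^{-d}$, and the range $k>N/\epsilon$ by (A5). Each parity carries $\sigma/2$ in the limit. Hence

$$
\kappa_j\sim B(N)N^{-d/2}\rho\,\Lambda(\xi)\qquad\text{when }j/\sqrt N\to\xi>0. \tag{A12}
$$

Assume Condition 4. Then $\kappa_j/\kappa_J\to\xi^{-s}$ when $j/J\to\xi$. Put $J_0=\lceil\tau_L\rceil$, so that $J_0^2$ is in the window and $J_0=J^{o(1)}$. Uniformly for $J_0\le j\le J$ we have $\kappa_j\asymp B(j^2)j^{-d}$. Use (A3) on this range, and monotonicity in each parity below it. For every $s'\in(0,s)$ this gives

$$
\kappa_j/\kappa_J\ge C^{-1}\big(J/(1+j)\big)^{s'},\qquad0\le j\le J. \tag{A13}
$$

Define $\pi_L=E(J)^{-1}\sum_j\|y_j\|^2\delta_{\kappa_j/\kappa_J}$. Potter's bound [23] states that $E(j)/E(J)\le C(J/(1+j))^{r'}$ for $j\le J$ and any $r'>r$. With (A12), (A13) and monotonicity in each parity, it yields

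$$
\pi_L([0,z])\to z^\theta,\qquad \pi_L([0,z])\le Cz^{\theta'}\quad(z\ge1), \tag{A14}
$$

for every $\theta'>\theta$.

**Step 2: frozen gain.** Here

$$
\mathcal L(x/\kappa_J)=\tfrac12E(J)\int e^{-2xz}\,\pi_L(dz),
$$

so (A14) proves (a).

For (c), pass to a subsequence along which $\log J^2$ converges modulo $\log m$. Step 1 applies with $s_\beta$ in place of $s$. Now $\pi_L([0,z])\to\xi(z)^{-r}$, where $\Lambda(\xi(z))=z\Lambda(1)$. By Theorem 2, $\Lambda$ is not a power. By uniqueness of Laplace transforms, the limiting loss is not a power either.

**Step 3: a scalar equation for the trained gain.** Write $\tilde f=M_L^{1/2}\omega$ with $\omega(0)=0$. Then (4) is gradient flow in $(g,\omega)$. It exists for all time and conserves $g^2-\|\omega\|^2=1$. Set

$$
H=\frac{E(J)}{\kappa_J},\qquad u=\kappa_J\int_0^tg^2,\qquad Y(u)=\frac{H^{1/4}}g,\qquad Y_z(u)=\int_0^uze^{-z(u-u')}Y(u')\,du'.
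$$

Solving (4) in each degree gives $\tilde f_j=H^{-1/4}Y_zy_j$ with $z=\kappa_j/\kappa_J$. The conservation law and its derivative become

$$
Y^{-2}=H^{-1/2}+\int\frac{Y_z^2}z\,\pi_L(dz),\qquad
-\frac{Y'}{Y^3}=I:=\int Y_z(Y-Y_z)\,\pi_L(dz). \tag{A15}
$$

The first integrand is understood as zero at $z=0$. The rescaled time and the loss are

$$
x=\int_0^uY^2,\qquad \mathcal L=\tfrac12E(J)\int(1-Y_z/Y)^2\,\pi_L(dz). \tag{A16}
$$

By (A2), $\kappa_{J_0}\le C$ and $\kappa_J\ge C^{-1}\gamma_LJ^{-d}$. With (A13) and $r<s$, these bounds give $H\to\infty$ and $\log H\le C\tau_L$.

**Step 4: $Y$ decreases.** We have $I(0)=0$ and $I'(0)>0$. Suppose $I$ has a first positive zero $u_1$. Integration by parts gives

$$
(Y-Y_z)(u_1)=e^{-zu_1}\Big(Y(0)+\int_0^{u_1}e^{zu'}Y'(u')\,du'\Big).
$$

Since $Y'<0$ on $(0,u_1)$, this expression changes sign exactly once, from positive to negative, at some $z_0$. Using $I(u_1)=Y'(u_1)=0$, we get

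$$
I'(u_1)=\int z(Y-Y_z)^2\,\pi_L(dz)-\int(z-z_0)Y_z(Y-Y_z)\,\pi_L(dz)>0.
$$

The inequality is strict because $\pi_L$ has at least two positive atoms. This is impossible at a first zero, so $Y'<0$ for all $u>0$.

**Step 5: compactness.** Monotonicity gives $Y_z\ge(1-e^{-zu})Y$. By (A15),

$$
Y(u)^{-4}\ge D_L(u):=\int\frac{(1-e^{-zu})^2}z\,\pi_L(dz).
$$

Since $\theta<1$, (A14) gives $D_L(u)\to Cu^{1-\theta}$.

To control early times, put $u_0=\kappa_J/\kappa_{J_0}$. By (A13), $u_0$ tends to zero faster than every power of $1/\tau_L$. For $u\in[u_0,1]$, choose $j\in[J_0,J]$ with $\kappa_j/\kappa_J\asymp1/u$. The degrees in $[j,2j)$ have $z\asymp1/u$ and total $\pi_L$-mass bounded below. Hence $D_L(u)\ge u/C$. Since $D_L(u)/u^2$ is nonincreasing, we obtain

$$
Y^2\le Cu^{-1/2}\ \text{ on }[u_0,1],\qquad
Y^2\le\min\{H^{1/2},Cu_0^{1/2}/u\}\ \text{ on }(0,u_0].
$$

In particular,

$$
\int_0^{u_0}Y^2\le Cu_0^{1/2}(1+\log H)\to0.
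$$

By Helly's theorem, every subsequence has a further subsequence along which $Y$ converges, pointwise and in $L^2$ on bounded intervals, to a nonincreasing function $Y^\infty$. It satisfies $Y^\infty\le Cu^{-\nu}$, where $\nu=(1-\theta)/4$.

For fixed $u$, the quantity $Y_z(u)$ is bounded uniformly in $z$ and $L$, and $Y_z(u)/z$ converges uniformly on bounded sets of $z$. By (A14) we can pass to the limit in (A15):

$$
(Y^\infty)^{-2}=\mathcal Q[Y^\infty],\qquad \mathcal Q[Y]:=\theta\int_0^\infty Y_z^2\,z^{\theta-2}\,dz. \tag{A17}
$$

**Step 6: the limit is a power.** By scaling, $\mathcal Q[u^{-\nu}]$ is a positive multiple of $u^{2\nu}$. Thus (A17) has a solution $Y^*=C_*u^{-\nu}$. Let $\overline k<\infty$ and $\underline k$ be the supremum and infimum of $Y^\infty/Y^*$. The map $\mathcal Q$ is monotone and homogeneous of degree two. Hence $\underline k\ge1/\overline k$ and $\overline k\le1/\underline k$, so $\overline k\,\underline k=1$.

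Suppose $\overline k>1$, and choose $u_n$ with $Y^\infty(u_n)/Y^*(u_n)\to\overline k$. Because $Y^\infty$ is nonincreasing, there is a fixed $\vartheta<1$ such that $Y^\infty\ge Y^*$ on $[\vartheta u_n,u_n]$ for large $n$. Everywhere else, $Y^\infty\ge\underline kY^*$. Scaling then gives

$$
\mathcal Q[Y^\infty](u_n)\ge(\underline k^2+\epsilon)\,Y^*(u_n)^{-2},
$$

with $\epsilon>0$ independent of $n$. By (A17), $\overline k^{-2}\ge\underline k^2+\epsilon$, a contradiction. Therefore $Y^\infty=Y^*$, and the whole sequence converges locally uniformly on $(0,\infty)$.

**Step 7: velocity and loss.** From $Y-Y_z\le e^{-zu}Y$ and (A15),

$$
0\le-Y'\le Y^5\int e^{-zu}\,\pi_L(dz).
$$

So $Y$ is locally Lipschitz on $(0,\infty)$, uniformly in $L$. Splitting the integral defining $Y_z(u)$ at $u/2$ gives $|Y-Y_z|\le C/z$ for $z\ge1$, locally uniformly in $u$. By (A14), both $I$ and the loss integral in (A16) converge locally uniformly. In particular $Y'\to(Y^*)'$.

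In the limit, $x$ is proportional to $u^{1-2\nu}=u^{(1+\theta)/2}$. By scaling, $\mathcal L/E(J)$ tends to a positive multiple of $u^{-\theta}$, which is $C_\theta x^{-2\theta/(1+\theta)}$. Finally,

$$
t\,\frac{d}{dt}\log g^2=-\frac{2Y'}{Y^3}\int_0^uY^2\ \longrightarrow\ \frac{2\nu}{1-2\nu}=\frac{1-\theta}{1+\theta}.
$$

This proves (b). ∎
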